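# Detection Error Exponent for Strongly Dependent Samples in Planar Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Neyman-Pearson testing between two Markov random fields observed by sensors placed i.i.d., with a bounded density, in a growing square. The measurements lie in a compact space, the null field has bounded continuous pair potentials, and both fields satisfy stabilization and moment conditions. We prove that the normalized log-likelihood ratio converges, and identify the error exponent at every false-alarm level, in three cases. In the first, the null graph is acyclic. In the other two, it may have cycles, and the null couplings are analytic functions of distance with exponential-type tails and rationally independent decay rates. On the $k$-nearest-neighbor and disk graphs, we then allow every alternative built from the edge statistics of the null. On the disk graph, under a spectral condition that is generic for finite alphabets, we allow alternatives with other graphs and clique potentials, apart from a symmetry restriction that cannot be dropped. The interaction strength is arbitrary, and no mixing condition is assumed.**

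***Index Terms*—Error exponent, Markov random field, random geometric graphs, Imry-Ma phenomenon.**

## I. Introduction

For independent samples, the best exponential decay rate of the miss probability is a Kullback-Leibler (KL) divergence, whatever the false-alarm level. For dependent samples, such a statement requires the normalized log-likelihood ratio (LLR) to converge to a constant.

This convergence can fail for a Markov random field (MRF) whose dependency graph has cycles. When the interactions are strong, the field may have several phases, and the LLR may have a different limit in each. The usual remedy is to assume decay of correlations, which is typically verified only for weak interactions.

We show that random sensor placement in the plane can replace this assumption. The fluctuations of the locations in a square are of the same order as its perimeter. In the models below, this forces competing phases to agree on the LLR.

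### A. Related Work and Contributions

General formulas for the exponent in terms of the law of the LLR are given in [3], [4]. Gaussian fields are treated on lattices in [5], and on the nearest-neighbor graph in [2]. Our starting point is the theorem of Anandkumar, Tong and Willsky [1, Thm. 1], which evaluates the exponent when both dependency graphs are stabilizing and acyclic. For a dependent null field, it relies on the assumption that the normalized LLR is uniformly integrable and converges in probability [1, Prop. 1].

For graphs with cycles, the closest limit theory we know is that of Błaszczyszyn, Yogeshwaran and Yukich [6]. They prove central limit theorems for spin systems on spatial random graphs, assuming averaged weak spatial mixing.

We prove convergence of the LLR and identify the exponent, with no mixing assumption, for compact measurement spaces and bounded pairwise null potentials. Under the stabilization and moment conditions of Section II, Theorem 1 covers:

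- an acyclic null graph, against alternatives that may have cycles;
- the $k$-nearest-neighbor graph ($k$-NNG) or the disk graph with, for example, an exponential, Matérn or Gaussian distance kernel, against alternatives with the same edge statistics;
- the disk graph with such a kernel, against general alternatives, under a spectral condition and a symmetry condition.

Unbounded potentials, including the Gaussian fields of [1], are not covered.

The underlying mechanism was predicted by Imry and Ma [7] and proved on lattices by Aizenman and Wehr [8], with a quantitative version in [9]. Those theorems control an observable that is multiplied by independent random coefficients. Here the only randomness is in the locations. The edge lengths are tied together by geometric constraints, and the LLR may involve observables absent from the null model. Lemmas 5–7 overcome these two obstacles.

The comparison of two oppositely perturbed fields is taken from [8]. The small change of measure in Lemma 4 is in the spirit of [10]. The passage from differentiability to concentration is classical [11]. The auxiliary graphs in Lemma 7 are inspired by graph algebras [12] and by the replica method.

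## II. System Model

### A. Sensor Locations

As in [1], let $X_1,X_2,\ldots$ be i.i.d. with density $\tau$ on $Q_1=[-\frac12,\frac12]^2$. Put $V_i=\sqrt{n/\lambda}\,X_i$ and $\mathbf V_n=\{V_1,\ldots,V_n\}$. We assume that $\tau$ is bounded. Let $\mathcal P_\nu$ be the Poisson process of intensity $\nu$ on $\mathbb R^2$, and let $\mathcal P^0_\nu=\mathcal P_\nu\cup\{\mathbf 0\}$.

We use the Mecke formula [13], and in particular the following consequence.

**(M)** Suppose a property holds a.s. for $\mathcal P_\nu$. Then a.s. it still holds after any one node is moved to $x$, or after nodes are added at $x_1,\ldots,x_l$, for Lebesgue-a.e. $x$ or $(x_1,\ldots,x_l)$.

### B. Inference Model

Measurements take values in a compact metric space $\mathbb Y$, possibly finite, with a reference probability measure $g$. The symbol $dg$ means that each variable concerned is integrated independently against $g$. A *local function* is a continuous real function of finitely many measurements, and $\|\cdot\|$ is the supremum norm.

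A *score* $W$ assigns a local function $W(x,\mathbf v)$ to each node $x$ of each locally finite set $\mathbf v\subset\mathbb R^2$, in a measurable and translation-invariant way. It is *stabilizing* if there is a measurable translation-invariant radius $\rho(x,\mathbf v)\in\mathbb N\cup\{\infty\}$ with these properties:

- $W(x,\mathbf v)$ involves only nodes in the closed ball $B(x,\rho)$;
- neither $W(x,\mathbf v)$ nor $\rho(x,\mathbf v)$ changes when $\mathbf v$ is altered outside that ball;
- $\rho(\mathbf 0,\mathcal P^0_\nu)<\infty$ a.s. for every $\nu>0$.

A stabilizing score is *admissible* if, for some $p>1$ and every $\nu>0$,
$$\sup_n\mathbb E\|W(V_1,\mathbf V_n)\|^p<\infty,\qquad \|W\|_\nu:=\mathbb E\|W(\mathbf 0,\mathcal P^0_\nu)\|<\infty .$$

Given admissible scores $U_0,U_1$ and $s\in\mathbb R$, put
$$U_s=(1-s)U_0+sU_1,\qquad H_s(\mathbf v)=\sum_{x\in\mathbf v}U_s(x,\mathbf v),\qquad Z_s=\int e^{-H_s(\mathbf V_n)}dg .$$
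The detector sees the locations and the measurements. Under $\mathcal H_m$, $m=0,1$, the measurements have conditional law $Z_m^{-1}e^{-H_m(\mathbf V_n)}dg$ given $\mathbf V_n$.

For example, take uniformly bounded continuous clique potentials on a $k$-NNG or a disk graph, depending on the relative positions of the clique members. Sharing each potential equally among the members of its clique gives an admissible score.

### C. Dependency Graph and Potentials Under the Null

The null field is pairwise on a translation-invariant, locally finite graph $\mathcal G_0(\mathbf v)$:
$$U_0(v_i,\mathbf v)=\frac12\sum_{j\sim i}\psi(y_i,y_j;R_{ij}),\qquad R_{ij}=|v_i-v_j| .$$
The potential $\psi$ is measurable, is symmetric and continuous in the measurements, and satisfies $|\psi|\le b$ for some finite $b$. A common node potential can be absorbed into $g$. We always assume:

**(G1)** The neighbor set of a node is stabilizing in the above sense, and $\sup_n\mathbb E\deg(V_1)^2<\infty$. On each $\mathcal P^0_\nu$, we have $\mathbb E[\deg(\mathbf 0)^2+\sum_{j\sim\mathbf 0}R_{\mathbf 0j}]<\infty$.

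Then $U_0$ is admissible. Let $\partial(S)$ be the number of edges with exactly one end in $S$. For a square $Q$ of side $N$, the Mecke formula gives
$$\mathbb E\,\partial(\mathcal P_\nu\cap Q)\le4\nu N\,\mathbb E\sum_{j\sim\mathbf 0}R_{\mathbf 0j}=O(N).\tag{1}$$

For graphs with cycles we use two further conditions. Nodes keep their labels when they are moved.

**(G2)** On each $\mathcal P^0_\nu$ there are a.s. $\epsilon>0$ and $r<\infty$ such that moving the node $\mathbf 0$ within $B(\mathbf 0,\epsilon)$ changes no edge, whatever the configuration outside $B(\mathbf 0,r)$.

**(K)** We have $\psi(y,y';r)=\sum_{l=1}^qJ_l(r)\phi_l(y,y')$, where the statistics $\phi_l$ are symmetric and continuous. The kernels $J_l$ are bounded and real-analytic on $(0,\infty)$, and
$$J_l(r)\sim c_l\,r^{a_l}e^{-\theta_lr^\gamma}\quad\text{as }r\to\infty .$$
Here $c_l\ne0$, $a_l\in\mathbb R$, $\gamma\ge1$, and $\theta_1,\ldots,\theta_q>0$ are linearly independent over $\mathbb Q$.

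For $q=1$, condition (K) holds for every nonzero multiple of an exponential, Matérn or Gaussian kernel. Kernels may change sign.

The disk graph satisfies (G1), and it satisfies (G2) because a.s. no distance equals its radius. For the $k$-NNG, let $r_1$ be the least integer such that each of twelve equal sectors at the origin contains $k+1$ nodes at distance between $1$ and $r_1$. No node beyond $r_1$ can select a node in $B(\mathbf 0,1/3)$, and nodes within $r_1$ select their neighbors inside $B(\mathbf 0,3r_1)$. Since a.s. there are no ties, degrees are bounded and $\mathbb Er_1<\infty$, both conditions follow.

### D. Error Exponent

Let $P_M(n,\alpha)$ be the least miss probability among tests with false-alarm probability at most $\alpha\in(0,1)$. The LLR is
$$L_n=H_1(\mathbf V_n)-H_0(\mathbf V_n)+\log(Z_1/Z_0).\tag{2}$$
Write $\mathbb P_0,\mathbb E_0$ for probability and expectation under $\mathcal H_0$. For every $t$, a change of measure gives
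$$P_M(n,\alpha)\ge e^{-t}\big(\mathbb P_0(L_n\le t)-\alpha\big),\qquad P_M(n,\alpha)\le e^{-t}\ \text{ if }\ \mathbb P_0(L_n\le t)\le\alpha.\tag{3}$$
The second bound uses the test that accepts $\mathcal H_0$ when $L_n>t$.

## III. Error Exponent as a Derivative of the Pressure

We use the law of large numbers of Penrose and Yukich [14, Thm. 2.1] in the following form. If $\xi$ is an admissible score that does not involve the measurements, then
$$\frac1n\sum_{i}\xi(V_i,\mathbf V_n)\to\int_{Q_1}\mathbb E\,\xi(\mathbf 0,\mathcal P^0_{\lambda\tau(x)})\,\tau(x)dx\quad\text{in }L^1,\tag{4}$$
and the limit is finite. Such integrals are taken over $\{\tau>0\}$.

*Lemma 1 (Pressure):* For every admissible score $W$, the limit
$$p_\nu(W)=\lim_{N\to\infty}\frac1{\nu N^2}\,\mathbb E\log\int\exp\Big[-\sum_{x\in\mathcal P_\nu\cap[0,N)^2}W(x,\mathcal P_\nu)\Big]dg\tag{5}$$
exists. It is convex in $W$ and $1$-Lipschitz for $\|\cdot\|_\nu$. Moreover,
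$$\frac1n\log Z_s\to P(s):=\int_{Q_1}p_{\lambda\tau(x)}(U_s)\,\tau(x)dx\quad\text{in }L^1 .$$

*Proof:* In a square $Q$ of side $M$, keep the term $W(x,\mathbf v)$ if $B(x,\rho)\subset Q$ and $\|W(x,\mathbf v)\|\le M$. Let $\tilde Z_Q$ be the partition function of the kept terms. It depends only on $\mathbf v\cap Q$.

Let $\xi_M(x,\mathbf v)$ be the average of $|\mathbf v\cap Q|^{-1}\log\tilde Z_Q$ over all translates $Q$ containing $x$. This score is bounded and has finite range. By the Mecke formula, its mean on $\mathcal P^0_\nu$ is $\tilde p_M(\nu):=\mathbb E\log\tilde Z_Q/(\nu M^2)$.

In a uniformly shifted tiling by such squares, the mean norm of the term dropped at $x$ is at most
$$e_M(x,\mathbf v)=\|W(x,\mathbf v)\|\min\big\{1,\ 4\rho/M+\mathbf 1[\|W(x,\mathbf v)\|>M]\big\}.$$
Its mean $\epsilon_M(\nu)$ on $\mathcal P^0_\nu$ is at most $\|W\|_\nu$, and tends to $0$ as $M\to\infty$.

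Dropping a term changes a log-partition function by at most the norm of that term. Tiling $[0,N)^2$ therefore shows that all limit points in (5) lie within $\epsilon_M(\nu)$ of $\tilde p_M(\nu)$. Hence the limit exists. Convexity and the Lipschitz bound hold for each $N$.

For $W=U_s$, averaging over the shifts of the tiling gives
$$\Big|\log Z_s-\sum_i\xi_M(V_i,\mathbf V_n)\Big|\le\sum_ie_M(V_i,\mathbf V_n).$$
Apply (4) to both sums to obtain
$$\limsup_n\mathbb E\big|n^{-1}\log Z_s-P(s)\big|\le2\int\epsilon_M(\lambda\tau(x))\tau(x)dx .$$
The right side tends to $0$ by dominated convergence, since $\int\|W\|_{\lambda\tau(x)}\tau(x)dx<\infty$ by (4). □

*Proposition 1 (Differentiability Suffices):* Suppose that $s\mapsto p_\nu(U_s)$ is differentiable at $0$ for every $\nu>0$. Put
$$\mathcal D=\int_{Q_1}d(\lambda\tau(x))\,\tau(x)dx,\qquad d(\nu)=p_\nu(U_1)-p_\nu(U_0)-\frac{d}{ds}p_\nu(U_s)\Big|_{s=0}.\tag{6}$$
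Then, for every $\alpha\in(0,1)$,
$$\mathbb E_0\Big|\frac{L_n}n-\mathcal D\Big|\to0,\qquad-\frac1n\log P_M(n,\alpha)\to\mathcal D.\tag{7}$$

*Proof:* The Lipschitz bound allows differentiation of $P$ under the integral at $0$. Let $\Sigma_n=(H_0-H_1)/n$, so that $\mathbb E_0[e^{sn\Sigma_n}\mid\mathbf V_n]=Z_s/Z_0$.

Given $\epsilon>0$, choose $s>0$ with $P(s)-P(0)<s(P'(0)+\epsilon)$. By Markov's inequality and Lemma 1, $\mathbb P_0(\Sigma_n\ge P'(0)+\epsilon\mid\mathbf V_n)\to0$ in probability. A negative $s$ handles the other tail. Thus (2) gives $L_n/n\to\mathcal D$ in probability.

Since $|L_n|\le2\sum_i\|(U_1-U_0)(V_i,\mathbf V_n)\|$, the sequence $L_n/n$ is bounded in $L^p$ for some $p>1$. This gives convergence in $L^1$. The exponent follows from (3). □

### A. Comparing the One-Sided Derivatives

Fix $\nu$. For an admissible score $U$, the jump in the derivative of the pressure is
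$$\Gamma(U)=\lim_{t\downarrow0}\frac{p_\nu(U_0+tU)+p_\nu(U_0-tU)-2p_\nu(U_0)}t\ge0 .$$
We need $\Gamma(U_1-U_0)=0$. Since $\Gamma$ is $2$-Lipschitz for $\|\cdot\|_\nu$, it suffices to prove $\Gamma(U)=0$ for each truncation
$$U=(U_1-U_0)\,\mathbf 1[\rho\le r,\ \|U_1-U_0\|\le r],\tag{8}$$
where $\rho$ is the larger of the two stabilization radii. Fix such a $U$. It is bounded, and $U(x,\mathbf v)$ is determined by $\mathbf v\cap B(x,r)$.

For an infinite configuration $\omega$ and a square $Q$, define
$$H^Q_t=\sum_{\{i,j\}\in\mathcal G_0(\omega),\ v_i,v_j\in Q}\psi(y_i,y_j;R_{ij})+t\sum_{x\in\omega:\,B(x,r)\subset Q}U(x,\omega).$$
For $\omega=\mathcal P_\nu$ and $Q=[0,N)^2$, put $q_N(t)=(\nu N^2)^{-1}\mathbb E\log\int e^{-H^Q_t}dg$. By (1), $q_N(t)\to p_\nu(U_0+tU)$. By convexity, there are integers $N_m\ge m$ with
$$q'_{N_m}(1/m)-q'_{N_m}(-1/m)\ge\Gamma(U)-1/m.\tag{9}$$

Tile the plane by squares of side $N_m$ with offset $o\in\{0,\ldots,N_m-1\}^2$. Let $\mu^\pm_{m,o,\omega}$ be the product, over these squares, of the probability measures proportional to $\exp(-H^Q_{\mp1/m})dg$. For a local function $f$, put
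$$\Phi_m(\omega;f)=N_m^{-2}\sum_o\big[\log\mu^+_{m,o,\omega}(e^f)-\log\mu^-_{m,o,\omega}(e^f)\big].$$
For finite $S\subset\omega$, let $\pi_S(\cdot\mid y)$ be the conditional law on $S$ defined by the null potentials, given the values $y$ outside $S$.

*Lemma 2 (Limiting Comparison):* There are finite convex combinations $\tilde\Phi_m$ of $\Phi_m,\Phi_{m+1},\ldots$ that converge for every local $f$ on a set $\Omega_*$ containing $\mathcal P_\nu$ a.s. The set $\Omega_*$ and the limit $\Phi$ are invariant under integer translations. For $\omega,\omega'\in\Omega_*$, the following hold.

(a) $\Phi(\omega;\cdot)$ is $2$-Lipschitz, vanishes at $0$, and is real-analytic on every finite-dimensional space of local functions. The derivative $\delta(\omega;f)=\frac d{ds}\Phi(\omega;sf)|_{s=0}$ is linear in $f$ and bounded by $2\|f\|$. Also,
$$\Gamma(U)\le\frac1\nu\,\mathbb E\sum_{x\in\mathcal P_\nu\cap[0,1)^2}\delta\big(\mathcal P_\nu;U(x,\mathcal P_\nu)\big).\tag{10}$$

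(b) If $f$ involves only nodes of a finite set $S$, then
$$|\Phi(\omega;f)|\le\sup_{y,y'}\log\frac{\pi_S(e^f\mid y)}{\pi_S(e^f\mid y')}\le4b\,\partial(S).$$

(c) Suppose $\omega'$ is obtained by moving finitely many nodes of $\omega$ without changing any edge. With the finite sum $K=H_0(\omega)-H_0(\omega')$,
$$\Phi(\omega';f)=\Phi(\omega;f+K)-\Phi(\omega;K).$$

(d) Suppose $\mathcal G_0$ is a disk graph and $\omega'=\omega\cup\mathbf x$ with $\mathbf x$ finite. With $K=H_0(\omega')-H_0(\omega)$, and with $dg_{\mathbf x}$ integrating over the added nodes,
$$\Phi\Big(\omega;\log\int e^fdg_{\mathbf x}\Big)=\Phi(\omega';f+K)-\Phi(\omega';K).$$

*Proof:* Number the nodes by distance from the origin, and take a countable dense family of local functions. Each $\Phi_m(\omega;\cdot)$ is $2$-Lipschitz and vanishes at $0$. Its values on this family, suitably weighted, thus form a bounded sequence in the Hilbert space of square-integrable $\ell^2$-valued random variables.

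Weak compactness and Mazur's lemma give convex combinations of tails that converge in norm. A subsequence converges a.s., and the Lipschitz bound extends convergence to every local $f$. Let $\Omega_*$ be the set of all configurations where this convergence holds. Translation invariance is inherited from $\Phi_m$.

(a) For any probability measure $\mu$, the function $w\mapsto\log\mu(\exp\sum_aw_af_a)$ is holomorphic on the tube $\sum_a|\mathrm{Im}\,w_a|\,\|f_a\|<1$. Indeed, the real part of the integrand is at least $\cos(1)\exp(-\sum_a|w_a|\|f_a\|)$. The function is also locally bounded, uniformly in $\mu$. Vitali's theorem gives analyticity of the limit and convergence of all derivatives.

By stationarity, the left side of (9) equals the right side of (10) computed with $\Phi_m$, up to $O(1/N_m)$. Taking convex combinations and using dominated convergence proves (10).

(b)–(d) For all but a fraction $O(1/N_m)$ of the offsets, the finitely many terms concerned lie in one square. The remaining offsets contribute $O(1/N_m)$.

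For the former offsets, the conditional law on $S$ under $\mu^\pm_\omega$ has density $e^{O(1/m)}$ with respect to $\pi_S$. This gives the first bound in (b). The second holds because changing $y$ changes the energy in $S$ by at most $2b\,\partial(S)$. In (c), $\mu^\pm_{\omega'}$ is proportional to $e^{K+O(1/m)}\mu^\pm_\omega$. In (d), $\mu^\pm_\omega\otimes g_{\mathbf x}$ is proportional to $e^{K+O(1/m)}\mu^\pm_{\omega'}$. Let $m\to\infty$. □

## IV. Detection Error Exponent

By (10), it remains to show that $\delta$ vanishes on the local functions in (8).

### A. Acyclic Null Graphs

*Lemma 3 (Forests):* If $\mathcal G_0(\mathcal P_\nu)$ is a.s. acyclic, then a.s. $\Phi(\mathcal P_\nu;f)=0$ for all local $f$.

*Proof:* We use the counting argument of Burton and Keane [15]. The union of all doubly infinite paths is a forest in which every degree is at least two. Summing degrees shows that a finite set $S$ contains at most $\partial(S)$ nodes of degree three or more in this forest. By (1) and stationarity, there are a.s. no such nodes. Hence every tree has at most two ends.

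Consequently, the nodes involved in $f$ lie in a finite set $S_0$ such that the rest of their trees consists of finitely many disjoint rays with finite trees attached. Let $S_k$ consist of $S_0$, the first $k$ nodes of each ray, and the finite trees attached to those nodes.

Values outside $S_k$ affect the law on $S_0$ only through one positive function per ray, obtained by integrating along that ray. By Birkhoff's theorem [16], integration against a kernel with values in $[e^{-b},e^b]$ contracts the oscillation of the log-ratio of two positive functions by the factor $\tanh b$. Multiplication by a common positive function preserves this oscillation. The middle expression in Lemma 2(b), with $S=S_k$, is therefore $O((\tanh b)^k)$. Let $k\to\infty$. □

### B. Graphs with Cycles

For a node $i$ and a position $x$, put
$$K_{i,x}=\sum_{j\sim i}\big[\psi(y_i,y_j;R_{ij})-\psi(y_i,y_j;|x-v_j|)\big].$$

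*Lemma 4 (Moving One Sensor):* Assume (G2). Almost surely, every node $i$ of $\mathcal P_\nu$ lies in an open disc $O$ such that, for a.e. $x\in O$, moving $i$ to $x$ changes no edge and $\Phi(\mathcal P_\nu;K_{i,x})=0$.

*Proof:* For configurations related as in Lemma 2(c), let $c(\omega,\omega')=\Phi(\omega;H_0(\omega)-H_0(\omega'))$. That lemma gives
$$c(\omega,\omega'')=c(\omega,\omega')+c(\omega',\omega'').\tag{11}$$

*Step 1: independent displacements.* Fix an open disc $O$ with rational center and radius, and an integer $M$ with $O\subset C:=[-M,M)^2$. Put $\chi=\mathcal P_\nu\setminus O$. Call $\chi$ *loose* if the labeled graph on $\chi\cup\{x\}$ is the same for a.e. $x\in O$.

Let $\mathcal L_M$ be the event $\{\mathbb P(\chi\text{ is loose}\mid\chi\cap C)=1\}$. These events increase with $M$, up to null sets. Call their union $\mathcal L$. By (G2), a.s. every node is the only node in some rational disc for which $\mathcal L$ holds.

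Tile the plane by the blocks $C+2Mz$, $z\in\mathbb Z^2$. Call a block *free* if its copy of $O$ contains exactly one node and its translate of $\mathcal L_M$ holds. In a free block, let $\eta_z\in O$ be the relative position of that node. In any other block, let $\eta_z$ be an auxiliary uniform point of $O$. Let $\zeta_z$ record whether the block is free, and all its remaining relative node positions.

The pairs $(\zeta_z,\eta_z)$ are i.i.d. and determine $\omega=\mathcal P_\nu$. Each $\eta_z$ is uniform and independent of $\zeta_z$.

For finite $I\subset\mathbb Z^2$, let $\omega^I$ be obtained by resampling $\eta_z$ for $z\in I$. Resampling one variable at a time shows that $\omega^I$ is Poisson and a.s. has the same edges as $\omega$. Put
$$F_I=\mathbb E[c(\omega^I,\omega)\mid\zeta,\eta],\qquad D_z=F_{\{z\}} .$$
Write $\mathsf E_z$ for integration over $\eta_z$. By (11),
$$F_I-\mathsf E_zF_I=D_z\qquad(z\in I).\tag{12}$$
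The field $(D_z)$ is a stationary function of the i.i.d. pairs. It vanishes on blocks that are not free, and otherwise $|D_z|$ is at most $4b$ times the degree of the moved node. Thus $D_z\in L^2$ by (G1).

*Step 2: a perimeter bound.* Take $I=\{1,\ldots,\ell\}^2$, and let $S$ be the set of nodes in these blocks. The edges leaving $S$ contribute a function of norm at most $2b\,\partial(S)$ to $H_0(\omega^I)-H_0(\omega)$. Lemma 2(a) and (b) therefore give
$$|F_I|\le8b\,\partial(S).\tag{13}$$
The number $\partial(S)$ is a.s. unchanged by resampling $(\eta_z)_{z\in I}$.

*Step 3: a change of measure.* Let $h_z=h(\zeta_z,\eta_z)$, where $|h|\le1$ and $\mathsf E_zh_z=0$. Fix $a>0$, take $\ell\ge2a$, and put
$$\Lambda_s=\prod_{z\in I}(1+sh_z),\qquad0\le s\le a/\ell .$$
Then $\mathbb E\Lambda_s=1$ and $\mathbb E\Lambda_s^2\le(1+s^2)^{\ell^2}\le e^{a^2}$. By (13) and (1),
$$|\mathbb E[F_I\Lambda_s]|\le8b\,\mathbb E[\partial(S)\Lambda_s]=8b\,\mathbb E\,\partial(S)\le C_1\ell,\tag{14}$$
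where $C_1$ does not depend on $a$ or $\ell$. On the other hand, (12) and $\mathsf E_zh_z=0$ give
$$\frac d{ds}\mathbb E[F_I\Lambda_s]=\mathbb E\Big[\Lambda_s\sum_{z\in I}\frac{D_zh_z}{1+sh_z}\Big].$$
By the mean ergodic theorem, the sum divided by $\ell^2$ tends to $\mathbb E[D_0h_0]$ in $L^2$, uniformly for $0\le s\le a/\ell$. By Cauchy-Schwarz, the derivative is $\ell^2(\mathbb E[D_0h_0]+o(1))$, with the same uniformity.

Integrate over $[0,a/\ell]$, compare with (14), and let $\ell\to\infty$. This yields $a|\mathbb E[D_0h_0]|\le2C_1$. As $a$ is arbitrary, $\mathbb E[D_0h_0]=0$. Since also $\mathsf E_0D_0=0$ by (12), we obtain $\mathbb E[D_0\mid\zeta_0,\eta_0]=0$.

*Step 4: large blocks.* Condition on $O$ containing exactly one node, at $\eta$. The integrable variable
$$D(\chi,\eta)=\mathbf 1_{\mathcal L}\,\frac1{|O|}\int_Oc(\chi\cup\{x\},\chi\cup\{\eta\})\,dx$$
does not depend on $M$. Step 3 says that $\mathbb E[D\mathbf 1_{\mathcal L_M}\mid\chi\cap C,\eta]=0$. Letting $M\to\infty$, martingale convergence gives $D=0$ a.s.

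On $\mathcal L$, (11) now gives $c(\chi\cup\{\eta\},\chi\cup\{x\})=D(\chi,x)-D(\chi,\eta)=0$ for a.e. $x\in O$. There are countably many rational discs, so the lemma follows. □

A sensor has only two degrees of freedom, however many neighbors it has. The next lemma shows that, under (K), these suffice to determine an analytic function of all its couplings.

*Lemma 5 (No Analytic Relations):* Assume (K). For Lebesgue-a.e. $(v_1,\ldots,v_k)\in(\mathbb R^2)^k$, the following holds. If $F$ is real-analytic on $\mathbb R^{kq}$ and
$$F\big((J_l(|x-v_j|))_{j\le k,\,l\le q}\big)=0\tag{15}$$
for $x$ in a set of positive area, then $F\equiv0$.

*Proof:* For a multi-index $\mathbf m=(m_{jl})$, put $z_{\mathbf m}=\sum_{j,l}m_{jl}\theta_lv_j$. By rational independence of the $\theta_l$, these vectors are pairwise distinct for a.e. $(v_1,\ldots,v_k)$. Fix such points. The left side of (15) is analytic on the connected set $\mathbb R^2\setminus\{v_1,\ldots,v_k\}$, so it vanishes throughout that set.

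Suppose $F\not\equiv0$, and let $\sum F_{\mathbf m}w^{\mathbf m}$ be its Taylor series at $0$. Among the indices with $F_{\mathbf m}\neq0$, let $\mathcal M$ be the finite set of those with least weight $\sum_{j,l}m_{jl}\theta_l$. By rational independence, $n_l=\sum_jm_{jl}$ is the same for all $\mathbf m\in\mathcal M$.

For a unit vector $\mathbf e$ and $t\to\infty$, condition (K) gives
$$\frac{J_l(|t\mathbf e-v_j|)}{J_l(t)}=\exp\big[\gamma t^{\gamma-1}(\theta_l\,\mathbf e\cdot v_j+o(1))\big].$$
Set $x=t\mathbf e$ in (15) and divide by $\prod_lJ_l(t)^{n_l}$. Use a Taylor polynomial of sufficiently high degree. Its remainder and its terms of larger weight are then $O(e^{-\epsilon t^\gamma})$ for some $\epsilon>0$. Hence
$$\sum_{\mathbf m\in\mathcal M}F_{\mathbf m}\exp\big[\gamma t^{\gamma-1}(\mathbf e\cdot z_{\mathbf m}+o(1))\big]=O(e^{-\epsilon t^\gamma}).\tag{16}$$

Write $\mathbf e(\varphi)=(\cos\varphi,\sin\varphi)$. Choose $\varphi_0$ so that the numbers $\mathbf e(\varphi_0)\cdot z_{\mathbf m}$, $\mathbf m\in\mathcal M$, are distinct. If $\gamma>1$, a single term dominates the left side of (16) at $\mathbf e(\varphi_0)$. Its size is $\exp O(t^{\gamma-1})$, a contradiction.

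If $\gamma=1$, then (16) gives $\sum_{\mathcal M}F_{\mathbf m}e^{\mathbf e(\varphi)\cdot z_{\mathbf m}}=0$ for all real $\varphi$, and hence for all complex $\varphi$. At $\varphi=\varphi_0+\mathrm is$, the exponents have real parts $\cosh(s)\,\mathbf e(\varphi_0)\cdot z_{\mathbf m}$. A single term dominates as $s\to\infty$, again a contradiction. □

Let $\mathcal E(\mathbf v)$ be the space of finite linear combinations of the edge statistics $\phi_l(y_i,y_j)$, where $l\le q$ and $\{i,j\}\in\mathcal G_0(\mathbf v)$.

*Lemma 6 (Edge Statistics):* Under (G2) and (K), a.s. $\Phi(\mathcal P_\nu;f)=0$ for all $f\in\mathcal E(\mathcal P_\nu)$.

*Proof:* Let $\mathcal E_i$ be the subspace spanned by the statistics on edges at node $i$. We show by induction on $k$ that a.s. $\Phi$ vanishes on every sum of $k$ such subspaces. The case $k=0$ is trivial.

Assume the claim for $k$, take $f$ in such a sum, and take any node $i$ of $\omega=\mathcal P_\nu$. Let $O$ be given by Lemma 4, and let $\omega'$ be $\omega$ with $i$ moved to $x\in O$. By (M), for a.e. $x$, the configuration $\omega'$ belongs to $\Omega_*$ and satisfies the induction hypothesis. Lemma 2(c) gives
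$$\Phi(\omega;f+K_{i,x})=\Phi(\omega';f)+\Phi(\omega;K_{i,x})=0 .$$
Almost surely, every finite tuple of distinct Poisson points satisfies Lemma 5. Apply it to
$$F(w)=\Phi\Big(\omega;f+\sum_{j\sim i}\sum_l\big(J_l(R_{ij})-w_{jl}\big)\phi_l(y_i,y_j)\Big),$$
which is analytic by Lemma 2(a). It follows that $\Phi$ vanishes on $f+\mathcal E_i$. □

### C. General Alternatives on the Disk Graph

Let $\phi$ be a linear combination of $\phi_1,\ldots,\phi_q$. On $L^2(g)$, define
$$Af(y)=\int\phi(y,y')f(y')\,g(dy'),\qquad\Pi f=f-\int f\,dg,\qquad T=\Pi A\Pi .$$
The operator $T$ is compact and self-adjoint, and maps $L^2(g)$ boundedly into $C(\mathbb Y)$. Our spectral condition is the following.

**(S)** For some such $\phi$, the operator $T$ has a simple nonzero eigenvalue $t_0$, with real unit eigenfunction $u$, such that $\sigma:=Au$ is injective on $\mathbb Y$.

Call $\sigma$ *symmetric* if $\sigma$ and $-\sigma$ have the same law under $g$. Call a local function *even* if it has the form $G(\sigma(y_{i_1}),\ldots,\sigma(y_{i_k}))$, with $G$ continuous on $\mathbb R^k$ and $G(-z)=G(z)$.

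*Lemma 7 (Other Observables):* Let $\mathcal G_0$ be a disk graph, and assume (K) and (S). Almost surely, $\delta(\mathcal P_\nu;f)=0$ for every even local function $f$. If $\sigma$ is not symmetric, this holds for every local function.

*Proof:* By (M), we may fix $\omega\in\Omega_*$ such that a.e. finite extension $\omega\cup\mathbf x$ belongs to $\Omega_*$ and satisfies Lemma 6. In Lemma 2(d) we have $K\in\mathcal E(\omega\cup\mathbf x)$. For these extensions, therefore,
$$\Phi\Big(\omega;\log\int e^fdg_{\mathbf x}\Big)=0\qquad\text{for all }f\in\mathcal E(\omega\cup\mathbf x).\tag{17}$$

*Step 1: auxiliary nodes.* Introduce two *spare* nodes, and let $dg_*$ denote integration over their measurements. Choose $k\ge2$ *targets* $i_1,\ldots,i_k$ among the spare nodes and the nodes of $\omega$, with repetitions allowed.

Join a new *hub* node to each target $i_a$ by a path with $\ell_a$ new interior nodes. Give each edge $e$ of these paths a weight $w_e$, and put
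$$F_w(y_{i_1},\ldots,y_{i_k})=\log\int\exp\Big[\sum_ew_e\phi(y_e)\Big]dg .$$
Here $y_e$ is the pair of values at the ends of $e$, and the integral is over the hub and the interior nodes.

There is $\ell_0\ge1$, depending on the targets, such that the paths can be drawn with steps shorter than the disk radius whenever all $\ell_a\ge\ell_0$. Take $j$ copies of the hub and paths, all with the same targets. The placements of the new nodes for which all required edges are present contain a nonempty open set. So (17) applies to one of them. Giving weight zero to all other edges, we get
$$\Phi\Big(\omega;\log\int e^{jF_w}dg_*\Big)=0\qquad\text{for all }w\text{ and all }j=1,2,\ldots\tag{18}$$

*Step 2: the term linear in $j$.* Let $\mathsf D$ denote differentiation once in every $w_e$, at $w=0$. Since $F_0=0$, for any probability measure $\mu$ the quantity
$$\mathsf D\log\mu\Big(\int e^{jF_w}dg_*\Big)$$
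is a polynomial in $j$. Its degree is at most the number of weights, and its linear coefficient is $\mu(\int\mathsf DF_w\,dg_*)$.

For fixed $j$, the expression under $\mathsf D$ is a log-Laplace transform in $w$, so the Vitali argument of Lemma 2(a) applies. By (18), the polynomials obtained from $\tilde\Phi_m$ tend to $0$ at every positive integer $j$. Their coefficients thus tend to $0$, which gives
$$\delta\Big(\omega;\int\mathsf DF_w\,dg_*\Big)=0.\tag{19}$$

*Step 3: evaluation.* With $\kappa$ denoting the joint cumulant under $g$, we claim that
$$\mathsf DF_w=\kappa\big(T^{\ell_1}\phi(\cdot,y_{i_1}),\ldots,T^{\ell_k}\phi(\cdot,y_{i_k})\big).\tag{20}$$
We may compute modulo every $w_e^2$. Consider one path, with weights $w_0,\ldots,w_\ell$ numbered from its target $i$. After its first $a$ interior nodes are integrated out, the factor on the next node is a constant times $1+w_aG_a$, where
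$$G_0=\phi(\cdot,y_i),\qquad G_a=A(1+w_{a-1}\Pi G_{a-1}).$$
The constants do not involve the weights at the hub. Differentiating in those $k$ weights therefore gives the joint cumulant of the $k$ functions $G_\ell$.

The coefficient of $w_0\cdots w_{\ell-1}$ in $G_\ell$ is $(A\Pi)^\ell\phi(\cdot,y_i)$, which differs from $T^\ell\phi(\cdot,y_i)$ by a constant. Cumulants of order $k\ge2$ are multilinear and ignore constants. This proves (20).

*Step 4: spectral projection.* The eigenvalue $t_0\neq0$ is isolated. By the Weierstrass theorem, there are polynomials $\Theta_m(t)$, divisible by $t^{\ell_0}$, such that $\Theta_m(T)$ tends in operator norm to $t_0^{-1}$ times the projection onto $u$. Hence $T\Theta_m(T)\phi(\cdot,y)\to\sigma(y)u(\cdot)$, uniformly in both variables.

Take the corresponding linear combinations of (19) over the path lengths, and use (20). Writing $\kappa_k(u)$ for the $k$th cumulant of $u$, we obtain
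$$\kappa_k(u)\;\delta\Big(\omega;\int\prod_{a=1}^k\sigma(y_{i_a})\,dg_*\Big)=0.\tag{21}$$

*Step 5: polynomials in $\sigma$.* The function $s\mapsto\log\int e^{su}dg+\log\int e^{-su}dg$ is real-analytic, grows at most linearly, and has positive second derivative at $0$. It is therefore not a polynomial. So $\kappa_k(u)\ne0$ for infinitely many even $k$.

Consider a monomial in the variables $\sigma(y_i)$, $i\in\omega$. If its degree is even, choose a larger such $k$. Use the factors of the monomial as targets, and send the remaining paths to the first spare node. That node contributes a positive even moment of $\sigma$. By (21), $\delta$ vanishes on the monomial.

If $\sigma$ is not symmetric, some odd moment $\int\sigma^{k_0}dg$ is nonzero, because $\sigma$ is bounded. A monomial of odd degree is then handled in the same way, after sending $k_0$ paths to the second spare node.

Even local functions are uniform limits of even polynomials in the $\sigma(y_i)$. Since $\sigma$ is injective, every local function is a uniform limit of polynomials in these variables. Boundedness of $\delta$ completes the proof. □

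### D. Main Result

*Theorem 1 (Exponent at Any Interaction Strength):* In the model of Section II, let $\mathcal G_0$ satisfy (G1) and let $U_1$ be admissible. Suppose that one of the following holds.

(A) $\mathcal G_0(\mathcal P_\nu)$ is a.s. acyclic for every $\nu>0$.

(B) Conditions (G2) and (K) hold, and $U_1(x,\mathbf v)\in\mathcal E(\mathbf v)$ for all $x$ and $\mathbf v$.

(C) $\mathcal G_0$ is a disk graph, and (K) and (S) hold. In addition, either $\sigma$ is not symmetric or every $U_1(x,\mathbf v)$ is even.

Then $s\mapsto p_\nu(U_s)$ is differentiable at $0$ for every $\nu>0$. Under $\mathcal H_0$, $L_n/n\to\mathcal D$ in $L^1$. For every $\alpha\in(0,1)$,
$$\lim_{n\to\infty}-\frac1n\log P_M(n,\alpha)=\mathcal D=\int_{Q_1}d(\lambda\tau(x))\,\tau(x)dx,$$
with $d$ given by (6).

*Proof:* Fix $\nu$ and a truncation $U$ as in (8). Almost surely, $\delta(\mathcal P_\nu;U(x,\mathcal P_\nu))=0$ for every node $x$. This follows from Lemma 3 in case (A), and from Lemma 6 in case (B). In case (C), apply Lemma 6 to $U_0$ and Lemma 7 to $U_1$.

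By (10), $\Gamma(U)=0$. Letting $r\to\infty$ in (8) gives $\Gamma(U_1-U_0)=0$, and Proposition 1 applies. □

*Remark 1:* Convergence in $L^1$ gives both properties assumed in [1, Prop. 1]. It also shows that the conditional KL divergence $\mathbb E_0[L_n\mid\mathbf V_n]$, divided by $n$, tends to $\mathcal D$ in $L^1$. For uniform placement, $\mathcal D=d(\lambda)$.

*Remark 2:* In case (B), the alternative may use arbitrary bounded measurable kernels on any stabilizing subgraph of $\mathcal G_0$, including the empty graph. The differentiability depends on random placement. On the square grid, it fails for the Potts model with many states at its transition temperature [17].

## V. Finite Alphabets and Bilinear Interactions

We now check (S) for two families. The second consists of auto-models in the sense of Besag [18].

*Theorem 2 (Disk Graph):* Let $\mathcal G_0$ be a disk graph, and let $\psi(y,y';r)=J(r)\phi(y,y')$ with $J$ as in (K).

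(i) Let $\mathbb Y$ be finite, with at least two points, and let $g$ have full support. For Lebesgue-a.e. symmetric matrix $\phi$, the conclusions of Theorem 1 hold for every such $J$, every $\lambda$, every bounded $\tau$ and every admissible alternative.

(ii) Let $\mathbb Y=[-1,1]$ and $\phi(y,y')=yy'$, and suppose $g$ is not a point mass. If $g$ is not symmetric about $0$, the conclusions hold for every admissible alternative. If $g$ is symmetric, they hold for every admissible score $U_1$ that is invariant under reversing the signs of all measurements.

*Proof:* (i) Write $\phi(y,y')=\phi^\circ(y,y')+a(y)+a(y')$, where $\phi^\circ$ is centered under $g$ in each variable. This is a linear change of coordinates, and $T$ has kernel $\phi^\circ$.

For a.e. $\phi^\circ$, the eigenvalues of $T$ on centered functions are simple and nonzero. By orthogonal invariance of Lebesgue measure, the eigenfunctions a.e. avoid the finitely many hyperplanes $\{u(y)=u(y')\}$, $y\neq y'$. Thus $\sigma=t_0u+\int au\,dg$ is injective. Its mean $\int au\,dg$ is nonzero for a.e. $a$, so it is not symmetric. Apply case (C).

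(ii) Here $T$ has rank one, $u$ is the standardized identity function, and $\sigma(y)=\sqrt{\mathrm{Var}(g)}\,y$. Apply case (C). □

*Proposition 2 (The Symmetry Restriction Is Needed):* Let $g$ be uniform on $\{-1,1\}$, let $\tau\equiv1$, and let $\mathcal G_0$ be the disk graph of radius $1$. For $\beta,h>0$, take
$$\psi(y,y';r)=-\beta e^{-r}yy',\qquad H_1=H_0-h\sum_iy_i .$$
If $\lambda$ is sufficiently large, then for $0<\alpha<1/4$ and $3/4<\alpha'<1$,
$$\limsup_n-\frac1n\log P_M(n,\alpha)<\liminf_n-\frac1n\log P_M(n,\alpha').$$

*Proof:* The null field is a ferromagnetic Ising model. It is obtained by giving independent fair signs to the clusters of a random-cluster configuration, which dominates independent edge percolation with parameter $\tanh(\beta/e)$ [19].

With probability tending to one, $\mathbf V_n$ can be coupled to contain a Poisson process of intensity $\lambda/2$ in its square. For large $\lambda$, the percolated disk graph at this intensity is supercritical. By [20], the fraction of its nodes in the largest component then converges in probability to a positive constant. So, for some $c>0$, there is a cluster of at least $cn$ nodes with probability tending to one.

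Let $\bar Y$ be the mean of the measurements. Given the clusters, the sign of the largest one is fair and independent of the sum over the others, which is symmetric. Hence each of the events $\{\bar Y\ge c\}$ and $\{\bar Y\le-c\}$ has probability at least $1/4-o(1)$.

By Lemma 1, $L_n/n+h\bar Y\to P(1)-P(0)$ in probability. By (3), the left side of the claim is at most $P(1)-P(0)-hc$, and the right side is at least $P(1)-P(0)+hc$. □

## VI. Conclusion

For bounded pairwise null fields on compact measurement spaces, we proved the convergence of the LLR that [1] assumes in the acyclic case. For the kernels in (K) and the alternatives in Theorem 1, we extended the result to graphs with cycles at every interaction strength. The exponent remains an integral over the placement density, with the pressure and its derivative in place of the edge sums of [1]. We have not treated unbounded potentials, kernels with power-law tails on graphs with cycles, or general alternatives to a $k$-NNG null with $k\ge2$.
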